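# Fractional Langevin Monte Carlo on a Finite Stencil: The Optimal Bias in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional Langevin Monte Carlo samples a density by means of a stochastic differential equation driven by α-stable noise. Its drift is non-local, and is approximated by evaluating the target at $K$ fixed offsets from the current position. The available guarantee on the resulting bias is $O(K^{-2/3})$. We determine the best possible bias in dimension one. Let $1<\alpha<2$, and let the potential be a known confining polynomial of degree $q$ plus an unknown perturbation bounded in $C^r$, $r\ge2$. The smallest worst-case total variation distance between the target and the stationary law of the continuous-time equation has exact order
$$(\log K)^{(2r+1)/(2q)}\,K^{-(r+\alpha-1/2)}.$$
The lower bound covers all locally Lipschitz drifts, however large or nonlinear, that depend on the potential only through its germs at these offsets. An explicit derivative-free scheme attains it. Equally spaced offsets cannot achieve a bias below order $K^{-r}$, and no choice of offsets approximates the drift itself uniformly to a better order than that.

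## 1 Introduction

Diffusion-based Markov Chain Monte Carlo methods draw samples from a density $\pi\propto\phi=e^{-U}$ by simulating a process that leaves $\pi$ invariant. In Fractional Langevin Monte Carlo (FLMC), introduced by Şimşekli (2017), this process solves
$$dX_t=b(X_{t-})\,dt+dL^\alpha_t, \tag{1}$$
where $L^\alpha$ is a symmetric α-stable Lévy motion with $1<\alpha<2$. The jumps help the process to move between modes. Their price is that the correct drift,
$$b^\star=(\mathcal D^{\alpha-2}\phi')/\phi, \tag{2}$$
involves the Riesz operator $\mathcal D^{\alpha-2}$ and so depends on the target everywhere.

Şimşekli replaces this operator by the centered differences of Çelik & Duman (2012), which read the target at $x+kh$, $|k|\le K$. His Theorem 2 bounds the error of the operator by $O(h^2+1/(hK))$. Under ergodicity, Lyapunov and uniformity assumptions, his Theorem 3 transfers this bound to stationary expectations of Lipschitz functions. The best choice of $h$ gives $O(K^{-2/3})$. This raises the question of how small the bias can be made with $K$ evaluations, if we may place them anywhere and combine them in any way.

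Later work has taken other directions. Nguyen et al. (2019) analyze a one-point approximation of (2) for optimization. Huang et al. (2021) and Oechsler (2024) study Lévy-driven samplers with exact drifts. Şimşekli et al. (2020) avoid non-local evaluations of the target by adding a momentum variable, and Aloui et al. (2026) propose a Metropolis–Hastings correction. Higher-order difference formulas for Riesz derivatives are also known (Ding et al., 2015). However, any argument that passes through the uniform error of the drift is subject to the classical $K^{-r}$ limit for integrating $C^r$ functions (Bakhvalov, 1959). We are not aware of a bound on the bias that passes this limit, or of any lower bound in terms of $K$.

In this study, we answer the question on the real line, the setting of the original analysis, for potentials that differ from a fixed polynomial by a bounded $C^r$ function. In total variation, the optimal exponent is
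$$r+\tfrac12+(\alpha-1),$$
and we also identify the exact logarithmic factor. The term $r$ is the usual quadrature exponent. The term $\frac12$ is the gain that Bakhvalov obtained from random nodes; here a deterministic stencil achieves it because the error is averaged over the position of the particle. The term $\alpha-1$ comes from smoothing by the noise. We also prove that equally spaced stencils lose both gains. All results concern the stationary law of (1), before any discretization in time.

## 2 Technical Background

**The stable generator and the flux operator:** The generator $\mathcal A$ of $L^\alpha$ has Fourier symbol $-|\xi|^\alpha$ and Lévy density $\nu(z)=a_\alpha|z|^{-1-\alpha}$, with $a_\alpha>0$. Put $\kappa(z)=z\nu(z)/\alpha$, so that $\kappa(z)=\int_z^\infty\nu$ for $z>0$. Define
$$Jf(x)=\int_0^\infty\kappa(s)\,[f(x+s)-f(x-s)]\,ds. \tag{3}$$
This operator is skew-adjoint, with symbol $i\xi|\xi|^{\alpha-2}$. Hence $b^\star=J\phi/\phi$, and the generator of (1) is
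$$\mathcal Lf=\mathcal Af+bf'=Jf'+bf'.$$

**Stationary laws:** A probability measure $\mu$ is stationary for a locally Lipschitz drift $b$ if (1), started from $\mu$, does not explode and has law $\mu$ at all times. Itô's formula, applied to a primitive of $v$, then gives
$$\int(Jv+bv)\,d\mu=0\qquad\text{for all }v\in C_c^1(\mathbb R). \tag{4}$$
We write $\|\cdot\|_{TV}$ for the total variation norm, which is the $L^1$ norm on densities.

**Stencil rules:** A *$K$-point rule* consists of a set $S\subset\mathbb R$ with at most $K$ elements and a map $U\mapsto b_U$ into locally Lipschitz functions, such that
$$U=\hat U\text{ on a neighborhood of }x+S\quad\Longrightarrow\quad b_U(x)=b_{\hat U}(x).$$
A rule may use $x$ itself and any derivatives of $U$ at the nodes. The centered difference drift is a $(2K+1)$-point rule, and a multiple of $-U'$ is a one-point rule. The *bias* of a rule over a class $\mathcal U$ is
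$$\mathrm{Bias}=\sup_{U\in\mathcal U}\ \inf\{\|\mu-\pi\|_{TV}:\ \mu\text{ is stationary for }b_U\},$$
where an empty infimum equals 2.

## 3 Optimal Stencil Rules

We first state the lower bound, then construct a scheme that attains it, and finally treat equally spaced stencils. The proofs are in the supplementary document. We use one assumption throughout.

**H1.** *Fix $\alpha\in(1,2)$, an integer $r\ge2$, a number $M>0$, and a polynomial $U_0$ of even degree $q\ge2$ with positive leading coefficient. The class of potentials is*
$$\mathcal U=\{U_0+V:\ V\in C^r(\mathbb R),\ \|V^{(j)}\|_\infty\le M\text{ for }0\le j\le r\}.$$

Constants $c,C>0$ depend only on $(\alpha,r,M,U_0)$, and $K$ is assumed to exceed such a constant. We set
$$\rho=r+\alpha-\tfrac12,\qquad \Lambda=(\log K)^{1/q},\qquad \varepsilon_K=\Lambda^{r+1/2}K^{-\rho}.$$

### 3.1 A lower bound for all rules

**Theorem 1.** *Under H1, every $K$-point rule satisfies $\mathrm{Bias}\ge c\,\varepsilon_K$.*

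The theorem assumes no bound on the size or the Lipschitz constant of the drift. This is the main difficulty, since a large oscillating drift can be far from $b^\star$ and still have nearly the right stationary law.

We therefore avoid comparing drifts. We use the fact that a stationary process on the line crosses a short interval equally often in both directions. This gives a linear constraint on the stationary density, whose coefficients depend only on the drift inside the interval. A capacity estimate controls those coefficients whatever the drift is.

### 3.2 A scheme that attains the bound

For a function $\chi$ supported in $[1,4]$ and a real number $n>0$, we use the quadrature
$$\int\chi(t)G(t)\,dt\ \approx\ \sum_{k\ge1}\frac{\chi(t_k)}{2nt_k}\,G(t_k),\qquad t_k=\sqrt{k/n}. \tag{5}$$
It has at most $16n$ nodes. Their varying spacing spreads the aliasing error over many frequencies. Suppressing aliasing by uneven sampling is an old idea in signal processing (Shapiro & Silverman, 1960).

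Let $\vartheta$ be smooth and nondecreasing, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For $m\ge1$, put
$$\chi_0(t)=\kappa(t)[\vartheta(t)-\vartheta(t/2)],\qquad \chi_m(t)=m^\alpha\kappa(m-1+t)[\vartheta(t)-\vartheta(t-1)].$$
With $\Delta(s)=f(x+s)-f(x-s)$, equation (3) becomes
$$Jf(x)=\sum_{j\ge1}2^{j(\alpha-1)}\!\int\chi_0(t)\Delta(2^{-j}t)\,dt+\sum_{m\ge1}m^{-\alpha}\!\int\chi_m(t)\Delta(m-1+t)\,dt. \tag{6}$$

Let $R=C_0\Lambda$ and $N=c_0K/R$. We define $\tilde J$ by dropping the terms with $m>3R$ and applying (5) to the others. For the $j$-th and the $m$-th term we take, respectively,
$$n=NR^{\alpha/\rho}\,2^{-j(2-\alpha)/(2\rho)}\qquad\text{and}\qquad n=N(R/m)^{\alpha/\rho}. \tag{7}$$
Only finitely many terms receive a node. With $\vartheta_R(x)=\vartheta(|x|-R+1)$, the proposed drift is
$$b_U(x)=(1-\vartheta_R(x))\,\frac{\tilde J\phi(x)}{\phi(x)}-\vartheta_R(x)\operatorname{sgn}(x)\,e^{U_0(x)}. \tag{8}$$
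The first term uses only ratios of values of $\phi$. The second returns the particle from the far tails.

**Theorem 2.** *Assume H1. For $C_0$ large enough and $c_0$ small enough, (8) is a $K$-point rule. For every $U\in\mathcal U$, equation (1) with this drift does not explode and has a unique stationary law $\mu$, and*
$$\|\mu-\pi\|_{TV}\le C\varepsilon_K.$$
*Moreover, $|\mu(g)-\pi(g)|\le C\Lambda\varepsilon_K$ for every 1-Lipschitz function $g$.*

Together, Theorems 1 and 2 show that the optimal bias has exact order $\varepsilon_K$.

The smoothness assumption of Şimşekli (2017), $\phi'\in C^3$, corresponds to $r=4$. In that case the exponent $2/3$ is replaced by $\alpha+7/2$, also for Lipschitz test functions, and ergodicity is proved rather than assumed. If $U_0$ is the quartic double well of that paper, the optimal bias has order $(\log K)^{9/8}K^{-\alpha-7/2}$.

### 3.3 Equally spaced stencils and the error of the drift

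**Theorem 3.** *Assume H1.*

*(a) For every $h>0$, every rule with $S\subset\{kh:k\in\mathbb Z,\ |k|\le K\}$ satisfies $\mathrm{Bias}\ge c\,(\Lambda/K)^r$.*

*(b) Every $K$-point rule satisfies $\sup_{U\in\mathcal U}|b_U(2)-b^\star(2)|\ge cK^{-r}$.*

By part (a), no change of weights or nonlinear post-processing makes centered differences optimal. Part (b) is Bakhvalov's argument, included for comparison. It shows that, in the worst case, the stationary law of (8) is more accurate than its drift by a factor $K^{\alpha-1/2}$, up to logarithms.

## 4 Conclusion and Future Directions

We have determined, up to constants, the smallest total variation bias of one-dimensional FLMC on a fixed stencil over the class H1. Three questions remain.

1. Our lower bound is for total variation, and a faster rate may hold for Lipschitz test functions.
2. Like the exact drift, (8) grows rapidly in the tails, so a stable time discretization needs a separate analysis.
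3. The lower bound does not cover stencils that are redrawn at each step, auxiliary variables, or dimensions above one, where stationary currents can circulate.

---

# Supplementary Document

## 1 Local Regularity

We write $H^s$ for the $L^2$-based Sobolev spaces. Bounded Lipschitz functions are multipliers on $H^s$ for $|s|\le1$. Since $\alpha>1$, the space $H^{\alpha/2}$ is an algebra of continuous functions.

**Lemma 1.** *Let $b$ be locally Lipschitz and let $O\subset\mathbb R$ be open. Let $w\in H^{-1}_{loc}(\mathbb R)$ agree, outside a compact set, with a signed measure whose variation on unit intervals is bounded. If $Jw+bw\in H^1_{loc}(O)$, then $w\in H^\alpha_{loc}(O)$.*

*Proof.* Split $\kappa$ with a smooth even cutoff equal to 1 near the origin. The outer part and all its derivatives are $O((1+|z|)^{-\alpha})$, so this part maps $w$ to a smooth function. The inner part defines a properly supported elliptic pseudodifferential operator of order $\alpha-1$.

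By elliptic regularity (Taylor, 1981), $Jw\in H^s_{loc}(O)$ therefore implies $w\in H^{s+\alpha-1}_{loc}(O)$. For $|s|\le1$, the equation shows that $w\in H^s_{loc}(O)$ implies $Jw\in H^s_{loc}(O)$. We iterate from $s=-1$ to $s=1$. ∎

We use two consequences.

- By (4), a stationary law satisfies $J\mu-b\mu=0$. It therefore has a continuous density $p\in H^1_{loc}$.
- Suppose that the lemma applies to $w=u'$, with $u$ bounded and continuous. Then $u'$ is locally Hölder on $O$ with exponent greater than $\alpha-1$, so $\mathcal Lu$ is defined pointwise there. At a global maximum in $O$ we have $\mathcal Lu\le0$, with strict inequality unless $u$ is constant. We call this the maximum principle.

## 2 Proof of Theorem 1

We begin with the linear constraint. Its construction uses the committor and the capacity, as in E & Vanden-Eijnden (2006) and Gaudillière & Landim (2014). The point of the lemma is that the constant in (S1) does not involve the drift.

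**Lemma 2.** *Let $b$ be locally Lipschitz and let $I=(a,a+\delta)$. There are finite nonnegative measures $\sigma_-,\sigma_+$, determined by $b|_{\bar I}$, with the following properties.*

*(i) The measure $\sigma_-$ consists of a possible atom at $a$ and a nondecreasing density on $(-\infty,a)$, lying between $\kappa(a+\delta-x)$ and $\kappa(a-x)$. The measure $\sigma_+$ consists of a possible atom at $a+\delta$ and a nonincreasing density on $(a+\delta,\infty)$, bounded by $\kappa(x-a-\delta)$.*

*(ii) Every stationary density $p$ of $b$ satisfies*
$$\int p\,d\sigma_-=\int p\,d\sigma_+\le C_\alpha\int\frac{p(x)\,dx}{(\delta+|x-a|)^\alpha}. \tag{S1}$$

*Proof.* **The committor.** Let $\varphi$ increase smoothly from 0 to 1, with $\varphi'\in C_c^\infty(I)$ and $\varphi'\le2/\delta$. Let $H_0$ be the closure of $C_c^\infty(I)$ in $H^{\alpha/2}(\mathbb R)$. We seek $u\in\varphi+H_0$ with $\mathcal Lu=0$ in $I$.

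The form of $-\mathcal A$ is coercive on $H_0$. The map $f\mapsto bf'$ is compact from $H_0$ to $H^{-\alpha/2}$, because $\alpha/2-1>-\alpha/2$. By Lemma 1 and the maximum principle, the homogeneous problem has only the zero solution. The Fredholm alternative thus gives a unique $u$, and the maximum principle gives $0\le u\le1$.

The function $u$ is continuous, equals 0 to the left of $I$, and equals 1 to the right. Hence the distribution $bu'=(bu)'-b'u$ depends on $b$ only through $b|_{\bar I}$. The same is then true of $u$ and $\mathcal Lu$.

**The measures.** Let $G\ge0$ be smooth and convex, with $G=0$ near 0. In $I$, convexity gives $\mathcal LG(u)\ge G'(u)\mathcal Lu=0$. On a neighborhood of $(-\infty,a]$ the function $G(u)$ vanishes, so $\mathcal LG(u)\ge0$ there as well. Letting $G(t)\to t$ uniformly on $[0,1]$ shows that $\mathcal Lu\ge0$ on $(-\infty,a+\delta)$ as a distribution. The same argument for $1-u$ gives $\mathcal Lu\le0$ on $(a,\infty)$.

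Thus $\mathcal Lu=\sigma_--\sigma_+$, where $\sigma_-$ and $\sigma_+$ are nonnegative Radon measures on $(-\infty,a]$ and $[a+\delta,\infty)$. Away from the endpoints, their densities are
$$\int u(y)\nu(y-x)\,dy\qquad\text{and}\qquad\int(1-u(y))\nu(y-x)\,dy.$$
This proves (i) and finiteness.

**The balance identity.** Define
$$\Gamma(f,g)=\iint p(x)\,[f(y)-f(x)]\,[g(y)-g(x)]\,\nu(y-x)\,dy\,dx.$$
If $f',g'\in C_c^\infty$, then (4) gives
$$\int p\,\mathcal Lf=0,\qquad\Gamma(f,g)=-\int p\,(f\mathcal Lg+g\mathcal Lf).$$
Apply these identities to mollifications $u_\epsilon$ of $u$. We have $\mathcal Lu_\epsilon\to\mathcal Lu$ in $H^{-\alpha/2}$, and uniformly away from $\bar I$. Also $pu_\epsilon\to pu$ in $H^{\alpha/2}_{loc}$. In the limit,
$$Q:=\int p\,d\sigma_-=\int p\,d\sigma_+,\qquad\Gamma(u,u)\le2Q,\qquad Q=\Gamma(u,\varphi)+\int pu\,\mathcal L\varphi.$$
The inequality uses Fatou's lemma. The last identity uses weak convergence of the increments of $u_\epsilon$ in $L^2(p(x)\nu(y-x)\,dy\,dx)$, where they are bounded and converge pointwise.

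**The capacity bound.** We eliminate the drift from the last identity by applying (4) to $v=u\varphi'\in C_c^1$:
$$\int pu\,\mathcal L\varphi=\int p\,[uJ\varphi'-J(u\varphi')]=-\iint p(x)\kappa(y-x)[u(y)-u(x)]\varphi'(y)\,dy\,dx.$$
With $B(x,y)=\varphi(y)-\varphi(x)-(y-x)\varphi'(y)/\alpha$, it follows that
$$Q=\iint p(x)\,[u(y)-u(x)]\,B(x,y)\,\nu(y-x)\,dy\,dx.$$

If $|x-a|\le2\delta$, then $|B|\le C\min(1,|y-x|/\delta)$, and so $\int B^2\nu\,dy\le C\delta^{-\alpha}$. If $|x-a|>2\delta$, then $\int|B|\nu\,dy\le C|x-a|^{-\alpha}$.

Let $P$ be the last integral in (S1). Using Cauchy–Schwarz in the first region and $0\le u\le1$ in the second, we get $Q\le C\sqrt{QP}+CP$. Since $Q$ is finite, $Q\le CP$. ∎

Next we transfer the constraint from $p$ to the target. Let $\mathcal Me(x)=\sup_{t>0}t^{-1}\int_{x-t}^{x+t}|e|$. The Hardy–Littlewood inequality states that $|\{\mathcal Me>\lambda\}|\le C\|e\|_1/\lambda$.

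**Lemma 3.** *In the setting of Lemma 2, let $U\in\mathcal U$, let $\delta$ be sufficiently small, and suppose that $\pi(a)\ge\delta^{(\alpha-1)/2}$. If $\mathcal M(p-\pi)\le\lambda\le\pi(a)/4$ at both $a$ and $a+\delta$, then*
$$\Bigl|\int\phi\,d(\sigma_--\sigma_+)\Bigr|\le C\lambda\,\delta^{1-\alpha}.$$

*Proof.* The density of $\sigma_-$ is a mixture of indicators of intervals $(a-t,a)$, and similarly for $\sigma_+$. Since $p-\pi$ is continuous, the atoms are also controlled by the maximal function. Hence
$$\int|p-\pi|\,d\sigma_\pm\le\lambda\|\sigma_\pm\|_{TV}. \tag{S2}$$

The assumption on $\pi(a)$ gives $|a|\le C(\log(1/\delta))^{1/q}$. So $\pi(a)/2\le\pi\le2\pi(a)$ within distance $2\sqrt\delta$ of $a$. Outside this neighborhood, $\sigma_\pm$ has mass at most $C\delta^{(1-\alpha)/2}$. Therefore
$$\int p\,d\sigma_\pm\ge\tfrac14\pi(a)\|\sigma_\pm\|_{TV}-C\pi(a)\delta^{(1-\alpha)/2}.$$
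On the other hand, $\pi$ is bounded, so the right side of (S1) is at most
$$C(\pi(a)+\lambda)\delta^{1-\alpha}+C\delta^{(1-\alpha)/2}\le C\pi(a)\delta^{1-\alpha}.$$
Thus $\|\sigma_\pm\|_{TV}\le C\delta^{1-\alpha}$. The claim follows from the equality in (S1), from (S2), and from $\int\phi\le C$. ∎

### 2.1 Proof of Theorem 1

**A random target.** Let $n\ge\sqrt K$ be an integer and put $\delta=1/n$. Put $\ell=c_1\Lambda$, with $c_1$ so small that $\pi\ge K^{-(\alpha-1)/4}$ on $[0,2\ell]$ for all $U\in\mathcal U$. In particular $\pi\ge\delta^{(\alpha-1)/2}$ there.

Divide $[0,1]$ into $n$ closed cells of length $\delta$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$ and $\|\psi^{(j)}\|_\infty\le M$ for $j\le r$. For $\omega$ uniform on $\{0,1\}^n$, set
$$U_\omega(x)=U_0(x)+\delta^r\sum_{i=0}^{n-1}\omega_i\,\psi(nx-i).$$
Then $U_\omega\in\mathcal U$ and $\phi_\omega=e^{-U_0}-\sum_i\omega_i\beta_i$. Here $\beta_i\ge0$ is supported in cell $i$, and $\int\beta_i\ge c\delta^{r+1}$.

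Call a cell *hidden from $a$* if it does not meet $[a,a+\delta]+S$. The drift on $[a,a+\delta]$ does not depend on the bits of hidden cells. Hence neither do the measures $\sigma_\pm$.

**Good positions.** We may assume $\mathrm{Bias}<2$. Take any $\varepsilon$ with $\mathrm{Bias}<\varepsilon<2$, and choose stationary densities with $\|p_\omega-\pi_\omega\|_1\le\varepsilon$. Let $A\subset[0,2\ell]$ be an interval of length at least $1/2$, and put $\lambda=C_1\varepsilon/|A|$.

Call $(a,\omega)$ *good* if $\mathcal M(p_\omega-\pi_\omega)\le\lambda$ at $a$ and at $a+\delta$. If $C_1$ is large, the maximal inequality shows that at most $1/16$ of the pairs in $A\times\{0,1\}^n$ are not good. By Markov's inequality,
$$\mathbb P_\omega\bigl((a,\omega)\text{ is good}\bigr)\ge\tfrac34\quad\text{for at least three quarters of the }a\in A. \tag{S3}$$

If $\lambda>\delta^{(\alpha-1)/2}/4$, then $\varepsilon\ge c\delta^{(\alpha-1)/2}$, which is stronger than the bounds we are about to prove. Otherwise, Lemma 3 gives
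$$\Bigl|\int\phi_\omega\,d(\sigma_--\sigma_+)\Bigr|\le C\lambda\delta^{1-\alpha}\quad\text{for every good pair.} \tag{S4}$$

**Anti-concentration.** Take $A=[\ell,2\ell]$, and suppose that
$$\text{at least }n/2\text{ cells are hidden from }a,\text{ for at least half of the }a\in A. \tag{S5}$$
Fix an $a$ with the properties in both (S3) and (S5). Condition on the bits that are not hidden. The integral in (S4) is then a constant minus $\sum_{i\text{ hidden}}\omega_id_i$, where by Lemma 2(i)
$$d_i=\int\beta_i\,d\sigma_-\ge d:=c\,\ell^{-\alpha}\delta^{r+1}.$$
By the Littlewood–Offord inequality of Erdős (1945), such a sum lies in a given interval of length $t$ with probability at most $C(1+t/d)/\sqrt n$. Since (S4) holds with probability at least $3/4$, we obtain $\lambda\delta^{1-\alpha}\ge c\sqrt n\,d$. That is,
$$\varepsilon\ge c\,\ell^{1-\alpha}\delta^{\rho}. \tag{S6}$$

**Choice of $n$.** The number of $s\in S$ with $a+s\in[-1,2]$ has average at most $3K/\ell$ over $a\in A$. It is therefore at most $6K/\ell$ for at least half of the $a$. For each such $s$, the interval $[a,a+\delta]+s$ meets at most three cells, and for other $s$ it meets none.

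So (S5) holds with $n=\lceil36K/\ell\rceil$. Then (S6) gives $\varepsilon\ge c\,\ell^{1-\alpha+\rho}K^{-\rho}\ge c\,\varepsilon_K$. ∎

## 3 Proof of Theorem 2

We first bound the error of the quadrature (5) on a pure frequency.

**Lemma 4.** *Let $\chi$ be real, smooth and supported in $[1,4]$. Let $E(\xi)$ be the error of (5) for $G(t)=e^{i\xi t}$. For all $\tau\ge1$ and $n>0$,*
$$|E(\xi)|\le Cn^{-\tau-1/2}(1+|\xi|)^\tau,\qquad|\operatorname{Im}E(\xi)|\le Cn^{-\tau-1/2}|\xi|(1+|\xi|)^{\tau-1},$$
*where $C$ depends on $\tau$ and on finitely many derivatives of $\chi$.*

*Proof.* We have $\operatorname{Im}E(0)=0$ and $|E|+|E'|\le C$. This settles the case $n<1$.

For $n\ge1$, Poisson summation in $k$ gives
$$E(\xi)=\sum_{l\ne0}\int\chi(t)\exp(i\xi t-2\pi i\,l\,nt^2)\,dt,$$
where, in this display only, $\pi$ is the number.

If $|l|n\ge|\xi|$, the derivative of the phase has modulus at least $|l|n$ on $[1,4]$. Repeated integration by parts bounds the term by $C(|l|n)^{-\tau-1}$.

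For the other terms we use van der Corput's lemma (Stein, 1993, Chapter VIII). It states that if the second derivative of the phase has modulus at least $T$, the integral is at most $CT^{-1/2}\|\chi'\|_1$. These terms occur only when $|\xi|>n$, and they sum to at most
$$C\sum_{1\le l<|\xi|/n}(l\,n)^{-1/2}\le Cn^{-1/2}(|\xi|/n)^{1/2}\le Cn^{-1/2}(|\xi|/n)^\tau.$$

This proves the first bound, which implies the second for $|\xi|\ge1$. For $|\xi|<1$, apply the first bound to $t\chi(t)$ to estimate $E'$, and integrate from 0. ∎

Fix a smooth $\zeta$ supported in $[-1,1]$ whose integer translates $\zeta_k$ satisfy $\sum_k\zeta_k^2=1$. Write $I_k=[k-1,k+1]$. Choose $C_0$ so large that, for all $U\in\mathcal U$,
$$(1+|x|)^4\pi(x)\le K^{-2\rho}\qquad\text{for }|x|\ge R-2. \tag{S7}$$

**Lemma 5.** *The error $e=\tilde J\pi-J\pi$ satisfies*
$$\|\zeta_ke\|_{H^{1-\alpha}}\le CR^{-\alpha}N^{-\rho}\qquad\text{for }|k|\le R+2. \tag{S8}$$
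*Moreover, there is $x_0$, independent of $K$ and $U$, such that $F=\pi b_U$ satisfies*
$$|F|+|F'|\le C\text{ on }\mathbb R,\qquad\operatorname{sgn}(x)F(x)\le-c|x|^{-\alpha}\text{ for }|x|\ge x_0. \tag{S9}$$

*Proof.* The derivatives of $\chi_m$ of each order are bounded uniformly in $m$. By Lemma 4, the errors in the $j$-th and the $m$-th term of (6) are Fourier multipliers bounded, respectively, by
$$C2^{-j(2-\alpha)}n^{-\tau-1/2}(1+|\xi|)^\tau\qquad\text{and}\qquad Cm^{-\alpha}n^{-\tau-1/2}(1+|\xi|)^\tau.$$
Take $\tau=r+\alpha-1=\rho-\frac12$ and insert (7). The sum over $j$, and each single term with $m\le3R$, then has norm at most $CR^{-\alpha}N^{-\rho}$ from $H^r$ to $H^{1-\alpha}$.

Write $\pi=\sum_i\zeta_i^2\pi$, and note that $\sum_i\|\zeta_i^2\pi\|_{H^r}\le C$. The $m$-th term applied to $\zeta_i^2\pi$ vanishes on $I_k$ unless $\bigl|m-|i-k|\bigr|\le4$. By (S7), the dropped terms contribute at most $CK^{-2\rho}$ on $[-R-3,R+3]$. Summing over $i$ proves (S8).

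The same argument with $\tau=1$, together with $H^1\subset L^\infty$, gives $|e|\le CN^{-3/2}=o(R^{-\alpha})$ on $[-R-1,R+1]$.

Now consider (3) with $f=\pi$ and large $x>0$. The range $s\le x/2$ contributes less than any power of $1/x$. So does the term $\pi(x+s)$ in the remaining range. The rest is at most $-\kappa(2x)/2$. The case $x<0$ is symmetric, and so
$$\operatorname{sgn}(x)\tilde J\pi(x)\le-c|x|^{-\alpha}\qquad\text{for }x_0\le|x|\le R+1.$$

Finally, the weights $w$ and nodes $s$ of $\tilde J$ satisfy $\sum|w|\min(1,s)\le C$. Since $\pi$ is bounded in $C^2$, the function $\tilde J\pi$ is bounded in $C^1$. We have
$$F=(1-\vartheta_R)\tilde J\pi-\vartheta_R\operatorname{sgn}(x)\,e^{-V}\Big/\!\int\phi,$$
and (S9) follows. ∎

We pass from the flux error to the bias through the Poisson equation, as in Mattingly et al. (2010). We need an estimate that gains $\alpha-1$ derivatives uniformly in space, although the drift is unbounded.

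**Lemma 6.** *Let $U\in\mathcal U$ and $b=F/\pi$, where $F$ satisfies (S9). If $u$ and $f$ are bounded Lipschitz functions with $\mathcal Lu=f$, then*
$$\operatorname{osc}u+\sup_k\bigl(\|b\,\zeta_ku'\|_2+\|\zeta_ku'\|_{H^{\alpha-1}}\bigr)\le C\|f\|_\infty.$$

*Proof.* **Local estimate.** Put $v=u'$, $z=\zeta_kv$ and $Y=\sup_k\|\zeta_kv\|_2<\infty$. By Lemma 1, $z\in H^\alpha$. It satisfies
$$Jz+bz=G,\qquad G(x)=\zeta_k(x)f(x)+\int\kappa(y-x)[\zeta_k(y)-\zeta_k(x)]\,v(y)\,dy.$$
The kernel is bounded by $C\min(|y-x|^{1-\alpha},|y-x|^{-\alpha})$, which is integrable. It vanishes unless $x$ or $y$ lies in $I_k$. Minkowski's inequality thus gives $\|G\|_2\le C(\|f\|_\infty+Y)$.

Let $B_k=\inf_{I_k}|b|$. By (S9), we have $|b'|\le C(1+|x|)^{q-1}e^{U_0}$ everywhere, and $|b|\ge c|x|^{-\alpha}e^{U_0}$ for $|x|\ge x_0$. Since $U_0$ is a polynomial, this implies $\sup_{I_k}|b'|\le C(1+B_k)^{3/2}$. Skew-adjointness of $J$ now gives
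$$|\langle Jz,bz\rangle|=\tfrac12\Bigl|\iint\kappa(y-x)[b(y)-b(x)]z(x)z(y)\,dy\,dx\Bigr|\le C(1+B_k)^{3/2}\|z\|_2^2.$$
The right side is at most $\frac14\|bz\|_2^2+C\|z\|_2^2$.

Pairing the equation with $bz$ therefore bounds $\|bz\|_2$ by $C(\|G\|_2+\|z\|_2)$. The equation gives the same bound for $\|Jz\|_2$. Hence
$$\|bz\|_2+\|z\|_{H^{\alpha-1}}\le C(\|f\|_\infty+Y).$$
For every $\epsilon>0$ we have $\|z\|_2\le\epsilon\|z\|_{H^{\alpha-1}}+C_\epsilon\|z\|_{H^{-1}}$. Also $\|z\|_{H^{-1}}\le C\operatorname{osc}u$. Taking the supremum over $k$ and absorbing $Y$, we obtain
$$\sup_k\bigl(\|b\zeta_kv\|_2+\|\zeta_kv\|_{H^{\alpha-1}}\bigr)\le C(\|f\|_\infty+\operatorname{osc}u). \tag{S10}$$

**Oscillation.** Let $W=(1+x^2)^{1/2}$. Both $\mathcal AW$ and $\mathcal A(1/W)$ are bounded. By (S9), there is a fixed compact interval $A$ outside which $\mathcal LW\le-1$ and $\mathcal L(1/W)\ge1$.

The function $u+\|f\|_\infty/W-\epsilon W$ attains its maximum, and its image under $\mathcal L$ is positive outside $A$. So the maximum lies in $A$. Letting $\epsilon\to0$, and repeating the argument for $-u$, we get
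$$\operatorname{osc}u\le\operatorname{osc}_Au+2\|f\|_\infty. \tag{S11}$$

Suppose that $\operatorname{osc}u\le C\|f\|_\infty$ fails for every $C$. Then there are drifts $b_n$ satisfying the hypotheses with the same constants, and solutions $u_n$ with
$$u_n(0)=0,\qquad\operatorname{osc}u_n=1,\qquad\|f_n\|_\infty\to0.$$
By (S9) and (S10), along a subsequence, $b_n\to b$ and $u_n\to u$ locally uniformly, and $u_n'\to u'$ weakly in $L^2_{loc}$. The limit $b$ is locally Lipschitz, $u'$ is uniformly locally square integrable, and $\mathcal Au+bu'=0$.

By (S11), $\operatorname{osc}_Au=1\ge\operatorname{osc}u$. So $u$ is nonconstant and attains its global maximum. This contradicts Lemma 1 and the maximum principle. ∎

### 3.1 Proof of Theorem 2

**Number of nodes.** Since $\alpha<\rho$, the parameters (7) sum to at most $CNR=Cc_0K$. The stencil consists of 0 and the nodes taken with both signs. It has at most $K$ points if $c_0$ is small.

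**The process.** The drift $b=b_U$ is $C^2$, and it is decreasing on each side outside $[-R-1,R+1]$. So $b'$ is bounded above. Consequently (1) does not explode, and its semigroup satisfies $\operatorname{Lip}(P_tg)\le e^{t\sup b'}\operatorname{Lip}(g)$.

By (S9), $\mathcal LW\le C-c|b|$, and $|b(x)|\to\infty$ as $|x|\to\infty$. The Krylov–Bogoliubov argument gives a stationary law $\mu$ with
$$\int|b|\,d\mu\le C. \tag{S12}$$

Let $g\in C_c^\infty$ with $|g|\le1$, and put $u_T=\int_0^TP_tg\,dt$. This function is bounded and Lipschitz, and
$$\mathcal Lu_T=P_Tg-g.$$
Indeed, this is the backward Kolmogorov equation when the drift belongs to $C_b^2$. It extends to $b$, as an identity of distributions, by truncating the drift and using non-explosion and bounded convergence.

Lemma 6 thus applies to $u_T$, uniformly in $T$. In particular, $u_T/T$ has oscillation at most $C/T$. Every stationary law assigns the same mean to $u_T/T$ as to $g$. Hence $u_T/T\to\mu(g)$ uniformly, and $\mu$ is unique.

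**The bias.** Since $J$ is skew-adjoint,
$$\pi(P_Tg)-\pi(g)=\int\pi\,\mathcal Lu_T=\int(F-J\pi)\,u_T'=\sum_k\bigl\langle\zeta_k(F-J\pi),\,\zeta_ku_T'\bigr\rangle.$$
The transposition is justified by applying it to each $\zeta_i^2\pi$ and summing, since $u_T'$ is bounded and $\sum_i\|J(\zeta_i^2\pi)\|_1<\infty$.

For $|k|\le R-1$ we have $F-J\pi=e$ on $I_k$. By (S8), Lemma 6 and the duality between $H^{1-\alpha}$ and $H^{\alpha-1}$, each such term is at most $CR^{-\alpha}N^{-\rho}$ in absolute value.

For $|k|>R-1$ we use $|F-J\pi|\le C$. By Lemma 6, (S9) and (S7),
$$\|\zeta_ku_T'\|_2\le C/B_k\le Ck^{-2}K^{-2\rho}.$$

Summing over $k$ gives
$$|\pi(P_Tg)-\pi(g)|\le CR^{1-\alpha}N^{-\rho}+CK^{-2\rho}\le C\varepsilon_K.$$
Averaging in $T$ and passing to the limit yields $|\mu(g)-\pi(g)|\le C\varepsilon_K$. The supremum over $g$ gives the total variation bound.

Finally, let $g$ be 1-Lipschitz, and assume without loss of generality that $g(0)=0$. Then
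$$|\mu(g)-\pi(g)|\le R\,\|\mu-\pi\|_{TV}+\int_{|x|>R}|x|\,d(\mu+\pi).$$
By (S7) and (S9), $|x|\le CK^{-2\rho}|b(x)|$ for $|x|>R$. Together with (S12) and (S7), this bounds the last integral by $CK^{-2\rho}$. ∎

## 4 Proof of Theorem 3

We use the random target from the proof of Theorem 1. Recall that (S3), (S4) and the implication from (S5) to (S6) hold for any stencil and any integer $n\ge\sqrt K$.

**Part (a).** Suppose first that $Kh\le\ell/2$. Then every cell is hidden from every $a\in[\ell,2\ell]$. With $n=\lceil\sqrt K\rceil$, inequality (S6) gives $\varepsilon\ge c\,\ell^{1-\alpha}K^{-\rho/2}$. This is at least $c(\Lambda/K)^r$, because $\rho<2r$.

Suppose now that $Kh>\ell/2$. Take $n=\lceil10K/\ell\rceil$, so that $h>5\delta$. Take $A=[1/2,1]$, and fix $a$ as in (S3). Some cell $i$ is contained in $[a-4\delta,a-2\delta]$. It is hidden from $a$, because $S$ does not meet $[-5\delta,-2\delta]$.

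More than half of the $\omega$ are good, so two good configurations differ only in bit $i$. They share the measures $\sigma_\pm$. Subtracting the two integrals in (S4) and using Lemma 2(i), we obtain
$$c\,\delta^{r+1}\kappa(5\delta)\le\int\beta_i\,d\sigma_-\le C\varepsilon\,\delta^{1-\alpha}.$$
Hence $\varepsilon\ge c\delta^r\ge c(\Lambda/K)^r$.

**Part (b).** Take $n=4K$. At least $n/2$ cells do not meet $2+S$. Compare $\omega=0$ with the configuration that equals 1 exactly on these cells. The rule gives the same value of $b_U(2)$ for both. The values of $b^\star(2)$ differ by
$$e^{U_0(2)}\sum_{i:\,\omega_i=1}\int\kappa(2-y)\beta_i(y)\,dy\ge c\,n\,\delta^{r+1}\ge cK^{-r}.$$
For one of the two targets, the error is at least half of this quantity. ∎
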